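# A least-squares proof of the approximate Farkas theorem in conic optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** The approximate Farkas theorem, on which Pólik and Terlaky base their infeasibility tests, says that the smallest norm of a solution of a conic linear system is the reciprocal of the infimal error of an infeasibility certificate. We give a short, self-contained proof for any closed convex cone and any norm in finite dimension. The certificate is the residual of a single least-squares problem. The proof invokes no duality theorem, Farkas lemma or separation theorem, and it treats feasible, weakly infeasible and strongly infeasible systems alike.

**Keywords** approximate Farkas theorem · conic optimization · least squares · infeasibility certificates

**Mathematics Subject Classification (2020)** 90C46, 90C25

## 1 Introduction

A computed certificate of infeasibility almost always contains a small error. Such a certificate does not exclude all solutions, but it does exclude the small ones. The approximate Farkas theorem states the exact relation between the error and the size of the solutions. This note gives a simpler proof of that known theorem.

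We first fix the notation. Let $\mathcal K\subset\mathbb R^n$ be a nonempty closed convex cone, with dual cone $\mathcal K^*=\{s: s^Tx\ge0\ \ \forall x\in\mathcal K\}$. We write $x\succeq_{\mathcal K}x'$, or $x'\preceq_{\mathcal K}x$, when $x-x'\in\mathcal K$. Given $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$, the system

$$Ax=b,\qquad x\succeq_{\mathcal K}0 \tag{1.1}$$

has no solution if some $y$ satisfies $b^Ty=1$ and $A^Ty\preceq_{\mathcal K^*}0$. An approximate certificate satisfies only $b^Ty=1$ and $A^Ty\preceq_{\mathcal K^*}u$, where $u$ is an error vector. We do not require $\mathcal K$ to be pointed or solid, or $A$ to have full rank.

Todd and Ye [13] proved the approximate Farkas theorem for linear optimization. The conic version is Theorem 2.1 of Pólik and Terlaky [9], who credit the statement and the idea of their proof to Sturm [12]. That proof distinguishes three cases. It uses the conic Farkas theorem for infeasible systems, and a lifting to the norm cone followed by conic strong duality for feasible systems with $b\neq0$.

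Other routes are known. Lasserre [8] and Hernández-Lerma and Lasserre [6] characterize the solvability of (1.1) by applying a Farkas lemma to an augmented system. Pouchol, Trélat and Zhang [10, Theorem 1.3 and Remark 1.7] recently simplified and extended that characterization in Hilbert spaces, with the sharp constant, using Fenchel–Rockafellar duality. The theorem also fits into the gauge duality of Freund [4], which is derived from Fenchel duality in [5] and from perturbation theory in [2]. To pass from the results of [2,5,10] to the form stated in [9], one also needs the identity

$$\max\{v^Tx: x\in\mathcal K,\ \|x\|\le1\}=\min\{\|u\|^*: v\preceq_{\mathcal K^*}u\}, \tag{1.2}$$

where $\|\cdot\|^*$ is the dual norm. This is a second duality statement.

Our proof uses none of these results. It borrows two classical ideas. The first is that a least-squares residual can serve as a Farkas certificate, see Dax [3] and Kager [7] for polyhedral cones. The second is to work with the graph of a map instead of its image, as in the theory of convex processes [11, Section 39]. Borwein's norm duality theorem is a related result of that theory, and [1] derives it from the Hahn–Banach theorem. Our contribution is only the choice of a least-squares problem whose residual is the whole pair $(y,u)$, whatever the norm. We are not aware of an earlier proof of the theorem along these lines.

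## 2 The approximate Farkas theorem

The theorem compares the following two quantities.

**Definition 2.1** Fix a norm $\|\cdot\|$ on $\mathbb R^n$, with dual norm $\|u\|^*=\max\{u^Tz:\|z\|\le1\}$. With $\inf\emptyset=\infty$, put

$$\alpha_x=\inf\{\|x\| : Ax=b,\ x\succeq_{\mathcal K}0\}, \tag{P}$$

$$\beta_u=\inf\{\|u\|^* : A^Ty\preceq_{\mathcal K^*}u,\ b^Ty=1\}. \tag{D}$$

We write $|\cdot|$ for the Euclidean norm, and set $1/0=\infty$ and $1/\infty=0$.

**Theorem 2.1 (Approximate Farkas theorem [9,12])** *For every nonempty closed convex cone $\mathcal K\subset\mathbb R^n$, every norm, and all $A$ and $b$, we have $\alpha_x=1/\beta_u$. That is, $\alpha_x\beta_u=1$ under the convention $0\cdot\infty=1$.*

*Proof* If $x$ is feasible for (P) and $(y,u)$ is feasible for (D), then

$$1=b^Ty=x^TA^Ty\le x^Tu\le\|x\|\,\|u\|^*. \tag{2.1}$$

Hence $\alpha_x\ge1/\beta_u$, which is also trivially true if either problem is infeasible.

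For the reverse inequality it suffices to show that $\beta_u<1/r$ whenever $0<r<\alpha_x$. Consider the set of residuals

$$R=\{(b-Ax,\ x-z) : x\in\mathcal K,\ \|z\|\le r\}.$$

It is convex, and $0\notin R$ because $r<\alpha_x$. It has a point $w=(y,u)$ of least Euclidean length. Indeed, $\mathcal K$ is closed and $z$ ranges over a compact ball, so $|b-Ax|^2+|x-z|^2$ has compact sublevel sets on the admissible pairs $(x,z)$.

For each $d\in R$, the function $t\mapsto|w+t(d-w)|^2$ on $[0,1]$ is smallest at $t=0$. Its derivative there is nonnegative, so $w^Td\ge|w|^2>0$. Written out, this says

$$b^Ty+(u-A^Ty)^Tx>u^Tz\qquad\text{for all }x\in\mathcal K,\ \|z\|\le r. \tag{2.2}$$

Taking $z=0$, replacing $x$ by $tx$ and letting $t\to\infty$ gives $u-A^Ty\in\mathcal K^*$. Taking $x=0$ and a $z$ that maximizes $u^Tz$ gives $b^Ty>r\|u\|^*\ge0$. Thus $(y,u)/b^Ty$ is feasible for (D), with objective value less than $1/r$. □

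### 2.1 The geometry of the proof

Inequality (2.2) describes a hyperplane between the graph $\{(Ax,x):x\in\mathcal K\}$ and the compact set $\{(b,z):\|z\|\le r\}$. The image $A\mathcal K$ need not be closed, and this is the source of weak infeasibility. The graph is always closed, so weakly infeasible systems need no separate treatment.

The copy $z$ of the variable $x$ is what saves the second duality step. One could instead separate $b$ from the compact set $\{Ax:x\in\mathcal K,\ \|x\|\le r\}$. That produces only $y$, and (1.2) is then needed to find $u$. In (2.2) the cone and the ball constrain different variables, so $\mathcal K^*$ and $\|\cdot\|^*$ enter directly through their definitions. Even the identities $\mathcal K^{**}=\mathcal K$ and $\|\cdot\|^{**}=\|\cdot\|$ are not used.

The proof never asks for an optimal solution of (D). There may be none, even when $0<\alpha_x<\infty$.

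**Example 2.1** Take the Euclidean norm, the cone $\mathcal K=\mathcal K^*=\{x\in\mathbb R^3:x_1\ge(x_2^2+x_3^2)^{1/2}\}$, and the equations $x_1-x_2=0$ and $x_1+x_3=1$. The only feasible point is $x=(1,1,0)$, so $\alpha_x=\sqrt2$.

An optimal pair $(y,u)$ for (D) would give equality throughout (2.1). Then $u$ is a multiple of $x$, so $u_3=0$. Also $s=u-A^Ty\in\mathcal K$ satisfies $s_1+s_2=0$, which forces $s_3=0$. But $u_3-s_3=(A^Ty)_3=y_2=b^Ty=1$, a contradiction.

The proof in the report [9] selects an optimal solution of a rescaled form of (D). By this example, that step has to be carried out with nearly optimal solutions instead. The statement of the theorem is unaffected.

### 2.2 Perturbed systems

Theorem 2.1 also gives a short proof of the continuity result [9, Theorem 2.2]. Fix a norm on $\mathbb R^m$, again written $\|\cdot\|$, and let

$$\alpha_x^\varepsilon=\inf\{\|x\| : Ax=b^\varepsilon,\ x\succeq_{\mathcal K}c^\varepsilon,\ \|b-b^\varepsilon\|^*\le\varepsilon,\ \|c^\varepsilon\|^*\le\varepsilon\}. \tag{2.3}$$

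**Corollary 2.1 (Continuity at zero)** *As $\varepsilon\downarrow0$, we have $\alpha_x^\varepsilon\to\alpha_x$ in $[0,\infty]$.*

*Proof* Clearly $\alpha_x^\varepsilon\le\alpha_x$. Let $0<r<\alpha_x$. By Theorem 2.1, some $(y,u)$ feasible for (D) has $r\|u\|^*<1$. Put $s=u-A^Ty\in\mathcal K^*$. Every $(x,b^\varepsilon,c^\varepsilon)$ feasible for (2.3) satisfies

$$\|x\|\,\|u\|^*\ge u^Tx=y^Tb^\varepsilon+s^Tx\ge y^Tb^\varepsilon+s^Tc^\varepsilon\ge1-\varepsilon(\|y\|+\|s\|).$$

For all small $\varepsilon$ the right-hand side exceeds $r\|u\|^*$, which rules out $\|x\|\le r$. Hence $\alpha_x^\varepsilon\ge r$ for all small $\varepsilon$. □

## 3 Relation to the stopping criteria

We recall how the theorem is applied in [9, Lemma 3.2]. The iterates of the homogeneous self-dual model satisfy

$$A^Ty+s=\tau c-\theta\bar c,\qquad s\in\mathcal K^*,\qquad \tau,\theta\ge0, \tag{3.1}$$

where $c$ is the cost vector and $\bar c$ is the initial dual residual.

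**Lemma 3.1 (Large feasible solutions [9])** *Let $\rho>0$. If (3.1) holds, $b^Ty>0$, and $b^Ty\ge\rho\,(\tau\|c\|^*+\theta\|\bar c\|^*)$, then every solution of (1.1) has norm at least $\rho$.*

*Proof* The pair $(y,\tau c-\theta\bar c)/b^Ty$ is feasible for (D) with value at most $1/\rho$. Now apply (2.1). □

The validity of this test thus depends only on the easy half of Theorem 2.1. The other half shows that approximate certificates lose nothing: every bound $\rho<\alpha_x$ is certified by some feasible pair of (D).

## 4 Summary

We proved the conic approximate Farkas theorem for all closed convex cones and all norms in finite dimension, including the cases $\alpha_x=0$ and $\alpha_x=\infty$. The proof needs one minimum over a compact set and one derivative of a quadratic in one variable. For each $0<r<\alpha_x$ it also identifies a certificate, namely the normalized residual of

$$\min\{|b-Ax|^2+|x-z|^2 : x\in\mathcal K,\ \|z\|\le r\}.$$

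The iteration bounds of [9] rest on separate estimates for interior point methods, which we have not revisited.
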